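# More Factors than Observations: Sample-Size Thresholds for Sparse Loading Matrices in Gaussian Time Series Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenanalysis of $n$ observations cannot deliver more than $n$ factors. We show that sparse loadings can remove this limit, even when the factors are correlated, the loading vectors are not orthogonal, and no series loads on a single factor. We study $p$ Gaussian series with white noise. Each series loads on a bounded number of factors, and each factor drives at most $m$ series. The nonzero loadings are of order one, the loadings and the factor process are well conditioned, and the sparsest basis of the loading space is unique with a fixed margin. If the lag-one autocovariance of the factors has a uniformly positive definite symmetric part, then order $\log p$ observations are sufficient, and in the worst case necessary, to recover the number of factors together with the exact zero pattern. This holds for any cross-sectional correlation of the noise, so the number of factors may be exponential in $n$. Once $n\ge\log^2p$, the normalized loadings are estimated at the root mean squared rate $n^{-1/2}$. If the autocovariance is only uniformly nonsingular, the required sample size is $(p/m)^{1/2}$, $(p/m)^{2/3}$ or $p/m$ up to logarithms, depending on the noise. The estimators use $m$ and the constants in the assumptions, and run in polynomial time when those constants are fixed.

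## 1 Introduction

Factor models describe a large panel of time series through latent processes. One line of work separates factors from noise by assuming that the noise is weakly correlated across series (Bai and Ng, 2002). Another assumes that the noise is white in time and leaves its cross-sectional correlation free (Lam et al., 2011). Both estimate the loading space by eigenanalysis. The number of factors $r$ is then fixed or grows slowly (Li et al., 2017), and it can never exceed the sample size $n$.

Liu and Wang (2025) make the factors interpretable by seeking the sparsest basis of the loading space, without requiring orthogonal loadings or independent factors. Their proposal raises a question outside the existing theory. Suppose that each factor drives at most $m$ of the $p$ series, as a regional or industry factor would. A panel in which every series loads on some factor then has at least

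$$d=p/m$$

factors. Very sparse loadings therefore come with many factors. *How many observations are needed to recover them?*

Liu and Wang take $r$ fixed and show that an oracle estimator is a local minimizer of their criterion. For loadings of order one and $m=o(p)$, their error bound vanishes only when $n\gg d^2\sqrt{\log p}$. Cui et al. (2026) obtain oracle inference for an oblique rotation, again with $r$ fixed. Anandkumar et al. (2013), building on Spielman et al. (2012), identify sparse loadings of correlated factors as sparsest vectors, but work with exact moments.

The results we know that allow $r>n$ use additional structure. With uncorrelated factors the autocovariances are sparse and can be thresholded, as in Bickel and Levina (2008). Overcomplete dictionary learning uses randomly generated coefficients (Arora et al., 2014; Barak et al., 2015). The closest work is that of Bing et al. (2020, 2023), who allow correlated factors and $r>n$. They require uncorrelated noise and two *pure variables* per factor, that is, two series that load on that factor alone.

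We answer the question without pure variables, for deterministic loadings and a Gaussian model. Our conditions, listed in Section 4, ask for boundedly many factors per series, loadings of order one, good conditioning, and a quantitative form of uniqueness of the sparsest basis. The minimax sample size for recovering the zero pattern is then as follows.

| Regime | Lag-one autocovariance of the factors | Noise covariance (bounded diagonal) | Sample size |
|---|---|---|---|
| R1 | positive definite symmetric part | arbitrary | $\log p$ |
| R2 | nonsingular | no stronger than the factors | $d^{1/2}$ |
| R3 | nonsingular | any strength, but masks no combination of factors | $d^{2/3}$ |
| R4 | nonsingular | arbitrary | $d$ |

The first line is sharp up to a constant, and the others up to logarithms. The lower bounds hold with $r\asymp d$. Thus, ignoring logarithms, $n$ observations of a panel with $r\asymp d$ support $n^2$, $n^{3/2}$ and $n$ factors in R2, R3 and R4. In R1 they support exponentially many. In R1 we also attain, for $n\ge\log^2p$, the order of error available when the factors are observed.

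The main step is to estimate the projection onto the loading space without estimating the dependence among the factors, which has order $r^2$ parameters. Column $i$ of the projection is the shortest weight vector that reproduces the factor exposures of series $i$. We show that it can be approximated by a vector whose $L_1$ norm does not depend on $r$. Entrywise accuracy of a suitable positive semidefinite matrix is then enough to find it.

Section 2 describes the model and Section 3 the estimators. Section 4 states the theorems, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Model

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum. We write $\sigma_{\min}$ for the smallest singular value and $\operatorname{sym}X=(X+X^\top)/2$. A vector $v$ has $|v|_0$ nonzero entries, $e_i$ is a coordinate vector, and $\operatorname{dist}$ is Euclidean distance. Throughout, $n,p\ge2$, $1\le m\le p$, $d=p/m$ and $\ell=\log(np)$. Positive constants $c,C$ depend only on the constant $K\ge2$ in the conditions of Section 4.

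We observe

$$x_t=Af_t+\varepsilon_t,\qquad t=1,\dots,n,$$

where $A=(a_1,\dots,a_r)$ is $p\times r$ of rank $r$, the factors $f_t$ are stationary, and $\varepsilon_t$ is white noise with covariance $\Sigma_e$. Put

$$\Sigma_f(h)=\mathrm E f_{t+h}f_t^\top,\qquad \Phi=\Sigma_f(1),\qquad \Sigma=\mathrm E x_tx_t^\top,\qquad \Gamma=\mathrm E x_{t+1}x_t^\top=A\Phi A^\top .$$

Let $\mathcal M$ be the column space of $A$ and $P$ the orthogonal projection onto it. Let $\mathcal V_k$ be the support of $a_k$, and $m_k=|\mathcal V_k|$. Our targets are $P$, $r$, the sets $\mathcal V_k$, and the matrix $Q$ with columns $q_k=a_k/\|a_k\|_2$.

Two kinds of vectors in $\mathcal M$ with $h$ nonzero entries do not threaten identification: multiples of a column, and combinations of strictly sparser columns. Accordingly, set

$$\mathcal E_h=\operatorname{span}\{a_k:m_k<h\}\ \cup\ \bigcup_{k=1}^r\mathbb Ra_k .$$

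The *margin* $\alpha(A)$ is the largest $\alpha\in[0,1]$ such that

$$\operatorname{dist}(v,\mathcal M)\ge\alpha\operatorname{dist}(v,\mathcal E_{|v|_0})\qquad\text{for all }v\in\mathbb R^p .$$

**Proposition 1.** *The margin is positive if and only if $A$ is, up to order and scale of its columns, the unique basis of $\mathcal M$ with the fewest nonzero entries.*

**Example 1.** Take $m$ regions and $m$ industries, with one factor for each. For every region–industry pair, observe one series that loads on those two factors. Then $p=m^2$, $r=2m$, and there is no pure variable. More generally, put a factor on each vertex of an $m$-regular graph and a series on each edge. Proposition 2 shows that these designs, with independently drawn loadings, satisfy our conditions on $A$ with high probability whenever $m\ge C\log r$.

## 3 Estimation

### 3.1 The standard estimation method

Let $\hat\Gamma=(n-1)^{-1}\sum_{t<n}x_{t+1}x_t^\top$ and $\hat\Sigma=n^{-1}\sum_t x_tx_t^\top$. With one lag, the method of Lam et al. (2011) takes the leading eigenvectors of $\hat\Gamma\hat\Gamma^\top$. This matrix has rank below $n$, so the method cannot serve even as a first step when $r\ge n$.

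### 3.2 Estimation with regularization

#### 3.2.1 The optimization problem

We first form a matrix $\hat M\succeq0$. Let $[X]_+$ be a positive semidefinite matrix nearest to $X$ in $\|\cdot\|_{\max}$, and let $g=\lceil C\ell\rceil$ with $C$ large.

- In R1, take $\hat M=[\operatorname{sym}\hat\Gamma]_+$.
- In R4, take $\hat M=\hat\Gamma\hat\Gamma^\top/m$.
- In R2 and R3, select $3N$ pairs $(x_t,x_{t+1})$ separated by gaps of length $g$, where $N=\lfloor n/(3g+6)\rfloor$, and split them into three equal groups. Let $\tilde\Sigma$ be the average of $x_tx_t^\top$ in the first group. Let $\tilde\Gamma$ and $\tilde\Gamma'$ be the averages of $x_{t+1}x_t^\top$ in the other two. Take
$$W=(\tilde\Sigma+mI)^{-1},\qquad \hat M=[\operatorname{sym}(\tilde\Gamma W\tilde\Gamma'^\top)]_+ .$$

Given a noise level $\tau\in(0,1]$, put $\nu=1/(8K^4)$ and $\lambda=\tau^{2\nu}$. For each $i$ solve the convex problem

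$$\hat z_i=\arg\min_z\ (e_i-z)^\top\hat M(e_i-z)+\lambda m\|z\|_2^2\quad\text{subject to}\quad\|e_i-z\|_1\le\tau^{-1/4}.\tag{1}$$

Our estimator of $P$ is $\hat P=(\hat z_1,\dots,\hat z_p)$.

#### 3.2.2 The algorithm

The first algorithm extracts the sparsest basis. Put $G=\hat P^\top\hat P$, $b=K^{-2}$ and $L=\lceil16K^{12}\rceil$, and let $\epsilon_0$ be a small constant depending on $K$.

**Algorithm 1.**

1. For every $w=\pm e_{i_1}\pm\dots\pm e_{i_L}$ and every $1\le h\le m$, list the set $T$ indexing the $h$ largest entries of $Gw$ in absolute value.
2. Let $v_T$ be a unit leading eigenvector of $G_{TT}$, padded with zeros. Keep $T$ if
$$v_T^\top Gv_T\ge1-\epsilon_0\quad\text{and}\quad T=\{i:|(Gv_T)_i|>b/(2\sqrt m)\}.$$
3. Scan the distinct kept sets in order of increasing size. Accept $v_T$ if its distance from the span of the vectors already accepted exceeds $b/2$.

The accepted vectors form $\hat Q$. Their number is $\hat r$ and their supports are $\hat{\mathcal V}_k$.

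The second algorithm improves the rate in R1. Its constants $J,\eta_0,c_2,j_0$ depend only on $K$ and are chosen in Section A.3. We write $P_B$ for the projection onto the column space of $B$.

**Algorithm 2.**

1. Compute $\hat Q$ from the first half of the sample. Put $V=K^{-1}\hat Q\sum_{j=0}^{J-1}(I-\hat Q^\top\hat Q/K)^j$.
2. Let $\mathcal B$ be the convex set of matrices whose columns $b_k$ are supported in $\hat{\mathcal V}_k$ and satisfy $b_k^\top\hat q_k=1$ and $\|b_k-\hat q_k\|_2\le\eta_0$.
3. From the second half take $N'=\lfloor n/(4g)\rfloor$ blocks of length $g$, each preceded by a gap of length $g$. Let $M_j$ be the average of $\operatorname{sym}(x_{t+1}x_t^\top)$ within block $j$.
4. Start at $B_0=\hat Q$. With $\rho_j=2/\{c_2(j+j_0)\}$, let $B_j$ be the Frobenius projection onto $\mathcal B$ of
$$B_{j-1}+\rho_j\,m^{-1}(I-P_{B_{j-1}})M_jV .$$
5. Normalize the columns of $B_{N'}$ to obtain $\tilde Q$.

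**Remark 1.** The procedures need $m$ and $K$, but not $r$. For fixed $K$ they solve polynomially many convex programs and eigenproblems of polynomial size. The exponent in Algorithm 1 grows with $K$, and we do not propose that step as a practical implementation.

**Remark 2.** Several ingredients have known origins. Problem (1) resembles the self-expressive regressions of subspace clustering (Elhamifar and Vidal, 2013; You et al., 2016). Its analysis approximates an inverse by a polynomial, as in Demko et al. (1984). Algorithm 1 uses Maurey's sampling argument (Pisier, 1981) and the sparsest-first order of Liu and Wang (2025). Algorithm 2 is a projected stochastic approximation (Nemirovski et al., 2009). Multiplying independent estimates to remove a bias follows Chen and Qin (2010).

## 4 Theoretical properties

We use the following conditions.

**(C1)** $\{f_t\}$ is centered, stationary and Gaussian, with $\|\Sigma_f(h)\|_2\le Ke^{-|h|/K}$. For every $s$, the covariance matrix of $(f_1^\top,\dots,f_s^\top)^\top$ is at least $K^{-1}I$.

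**(C2)** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma_e)$ and independent of the factors, and $\|\Sigma_e\|_{\max}\le K$.

**(C3)** Each row of $A$ has at most $K$ nonzero entries and each column at most $m$. Moreover $\|A\|_{\max}\le K$ and $A^\top A\succeq(m/K)I$.

**(C4)** Every nonzero entry of $A$ has absolute value at least $1/K$, and $\alpha(A)\ge1/K$.

Condition (C1) imposes no sparsity on the dependence among the factors. Condition (C3) makes the factors comparable in strength and corresponds to $\delta=0$ in Liu and Wang (2025). It implies $r\le K^4d$, and $r\ge d$ if $A$ has no zero row. Condition (C4) is not needed for the loading space.

In a sparsest basis no support contains another, since otherwise an entry could be cancelled. A quantitative version of this necessary condition is enough for typical loadings.

**Proposition 2.** *Fix any zero pattern with $r\ge2$, at most $K$ nonzeros per row, $m_k\le m$, and $|\mathcal V_j\setminus\mathcal V_k|\ge m/K$ for all $j\ne k$. Let the nonzero loadings be independent, with absolute values in $[1/K,K]$ and densities bounded by $K$. If $m\ge C\log r$, then with probability at least $1-e^{-cm}$, (C3) and (C4) hold with a larger constant that depends only on $K$.*

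The loadings in Proposition 2 need not be centered, and may all be positive. The four regimes and their sample sizes are:

**(R1)** $\Phi+\Phi^\top\succeq K^{-1}I$, with $n_1=\ell$.

**(R2)** $\sigma_{\min}(\Phi)\ge1/K$ and $\|\Sigma_e\|_2\le Km$, with $n_2=d^{1/2}\ell^2$.

**(R3)** $\sigma_{\min}(\Phi)\ge1/K$ and $A^\top(\Sigma_e+mI)^{-1}A\succeq K^{-1}I$, with $n_3=d^{2/3}\ell^2$.

**(R4)** $\sigma_{\min}(\Phi)\ge1/K$, with $n_4=d\ell$.

Regime R1 says that every combination of the factors is positively autocorrelated. It covers any well-conditioned linear mixture of independent AR(1) processes with coefficients in a compact subset of $(0,1)$. Regime R3 permits very strong noise directions provided they are separated from $\mathcal M$, in the spirit of Gao and Tsay (2022).

In regime R$j$ we take $\tau=C_*(n_j/n)^{1/2}$, with $C_*$ from Lemma 3. Statements about columns hold up to order and signs.

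**Theorem 1.** *Under (C1)–(C3) and (R$j$), if $n\ge Cn_j$, then with probability at least $1-C/(np)$,*

$$\sqrt m\max_i\|(\hat P-P)e_i\|_2\le C\tau^\nu .$$

The longest columns of $P$ have norm of order $m^{-1/2}$, which explains the scaling.

**Theorem 2.** *Under (C1)–(C4) and (R$j$), if $n\ge Cn_j$, then with probability at least $1-C/(np)$ we have $\hat r=r$, $\hat{\mathcal V}_k=\mathcal V_k$ for all $k$, and*

$$\|\hat Q-Q\|_2+\sqrt m\,\|\hat Q-Q\|_{\max}\le C\tau^\nu .$$

In R1 the requirement amounts to $n\ge C\log p$, whatever $r$ is. The exponent $\nu$ is small, but in this regime Algorithm 2 restores the parametric rate in mean square.

**Theorem 3.** *Under (C1)–(C4) and (R1), if $n\ge C\ell$, then for every $y\ge1$, with probability at least $1-C/(np)-1/y$, the matrix $\tilde Q$ has $r$ columns, vanishes wherever $A$ does, and satisfies*

$$\frac1r\|\tilde Q-Q\|_F^2\le Cy\Big(\frac1n+\frac{\ell^2}{n^2}\Big).$$

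For $n\ge\log^2p$ the bound is of order $1/n$. When $\Sigma_e=I$, least squares with observed factors and a known zero pattern also has mean squared error of order $1/n$ per loading.

None of the four sample sizes can be improved beyond logarithms, and the first cannot be improved beyond a constant.

**Theorem 4.** *There are absolute constants $K_0,c_0,d_0>0$ with the following property. Let $K\ge K_0$ and $d\ge d_0$. For $j=1,2,3,4$ respectively, suppose that*

$$n\le c_0\log p,\qquad n\le c_0d^{1/2},\qquad n\le c_0d^{2/3},\qquad n\le c_0d .$$

*Then every estimator of $\{\mathcal V_1,\dots,\mathcal V_r\}$ is wrong with probability at least $1/3$ in some model satisfying (C1)–(C4) and (R$j$). Likewise, every estimator $\hat P$ has $\sqrt m\max_i\|(\hat P-P)e_i\|_2\ge1/2$ with probability at least $1/3$ in some such model. Both statements hold even if $r$ is known and $r\asymp d$.*

The method also applies when the noise is weakly correlated across series. No assumption on $\Phi$ is then needed, so independent observations are covered, and the common component is recovered as well.

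**Theorem 5.** *Assume (C1)–(C3) and $\|\Sigma_e\|_2\le\omega m$. Use $\hat M=\hat\Sigma$ and $\tau=\omega+C_*\sqrt{\ell/n}$, and suppose $\tau\le c$. Then the conclusion of Theorem 1 holds, and under (C4) so does that of Theorem 2. With the same probability,*

$$\max_i\frac1n\sum_{t=1}^n\{\hat z_i^\top x_t-(Af_t)_i\}^2\le C\tau^{4\nu}.$$

## 5 Conclusion

Under (C1)–(C4), the rank of the data matrix does not limit the number of sparse factors that can be recovered. The limit is set by the factor dynamics and the noise. With positively autocorrelated factors, order $\log p$ observations suffice without orthogonality, independence or pure variables. With a merely nonsingular autocovariance the cost is polynomial in $p/m$, with exponent $1/2$, $2/3$ or $1$.

The results are theoretical, and their constants grow quickly with $K$. We have not treated non-Gaussian data, vanishing loadings, factors of very different sizes, or a factor covariance with unbounded spectral norm. The logarithmic gaps in R2–R4 and the optimal entrywise rate remain open.

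---

# SUPPLEMENTARY MATERIAL

Section A proves the theorems. Section B proves the lemmas and propositions. Section C states the existing results that we use.

## A Proof of Theorems

Condition (C3) and the inequality $\|A\|_2^2\le\|A\|_1\|A\|_\infty$ give

$$\begin{gathered}\|A\|_1\le Km,\qquad\|A\|_\infty\le K^2,\qquad\|A\|_2^2\le K^3m,\\ \|Pe_i\|_2\le K^2/\sqrt m,\qquad\|Pu\|_2\le\sqrt{K/m}\,\|A^\top u\|_2 .\end{gathered}\tag{2}$$

Call $\hat M\succeq0$ a *$\tau$-proxy* if there is a matrix $D\succeq0$, with $\|D\|_{\max}\le K$ and $\|D\|_2\le\tau m$, such that for all $u$,

$$c\|A^\top u\|_2^2-\tau\|u\|_1^2\ \le\ u^\top(\hat M-D)u\ \le\ C\|A^\top u\|_2^2+\tau\|u\|_1^2 .\tag{3}$$

By Lemma 3, in each regime $\hat M$ is a $\tau$-proxy with probability at least $1-C/(np)$. The proofs of Theorems 1 and 2 are deterministic on this event.

### A.1 Proof of Theorem 1

**Step 1: a feasible approximation to $Pe_i$.** Let $H=AA^\top/(K^3m)$. By (2) and (C3), $\|H\|_1\le1$ and the nonzero eigenvalues of $H$ lie in $[K^{-4},1]$. Put $k=\lfloor\frac14\log_2(1/\tau)\rfloor$ and

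$$z^*=e_i-(I-H)^ke_i=\{I-(I-H)^k\}Pe_i .$$

Then $\|e_i-z^*\|_1\le2^k\le\tau^{-1/4}$, so $z^*$ is feasible in (1). Also $\|z^*\|_2\le\|Pe_i\|_2$, and

$$\|A^\top(e_i-z^*)\|_2^2\le\|A\|_2^2(1-K^{-4})^{2k}\|Pe_i\|_2^2\le C\tau^{4\nu}=C\lambda^2 .$$

Expanding the square gives $(e_i-z^*)^\top D(e_i-z^*)\le D_{ii}+C\sqrt\tau$. For every feasible $z$ we have $\tau\|e_i-z\|_1^2\le\sqrt\tau\le\lambda^2$. By (3), the objective at $z^*$ is therefore at most

$$D_{ii}+\lambda m\|Pe_i\|_2^2+C\lambda^2 .$$

**Step 2: comparison.** Write $z=\hat z_i$, $y=\|A^\top(e_i-z)\|_2$ and $\Delta=\sqrt m\|z-Pe_i\|_2$. Since $D\succeq0$,

$$(e_i-z)^\top D(e_i-z)\ge D_{ii}-2\sqrt{D_{ii}\,z^\top Dz}\ge D_{ii}-C\sqrt\tau(1+\Delta).$$

By (2),

$$m\|z\|_2^2-m\|Pe_i\|_2^2=\Delta^2+2m\langle Pe_i,P(z-e_i)\rangle\ge\Delta^2-Cy .$$

The objective at $z$ does not exceed that at $z^*$. The lower bound in (3) thus yields

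$$cy^2-C\lambda y+\lambda\Delta^2\le C\lambda^2(1+\Delta).$$

As $cy^2-C\lambda y\ge-C\lambda^2$, we get $\Delta^2\le C\lambda(1+\Delta)$. Hence $\Delta\le C\sqrt\lambda=C\tau^\nu$, which is the claim. Substituting back also gives

$$\|A^\top(e_i-\hat z_i)\|_2\le C\lambda .\tag{4}$$

∎

### A.2 Proof of Theorem 2

By (C3) and (C4), the nonzero entries of $Q$ have absolute values in $[b/\sqrt m,C/\sqrt m]$, and $\sigma_{\min}(Q)\ge b$. If a matrix $E$ vanishes wherever $A$ does, the Cauchy–Schwarz inequality in each row gives

$$\|E\|_2\le\sqrt K\max_k\|Ee_k\|_2 .\tag{5}$$

Let $u\perp q_k$ be supported in $\mathcal V_k$. For small $t$, the vector $q_k+tu$ has $m_k$ nonzeros, and its nearest point in $\mathcal E_{m_k}$ is $q_k$. The margin condition gives

$$\|(I-P)u\|_2\ge\|u\|_2/K .\tag{6}$$

So $P_{\mathcal V_k\mathcal V_k}$ has leading eigenvalue $1$ with eigenvector $q_k$, and its other eigenvalues are at most $1-K^{-2}$. In particular, the supports are distinct.

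Theorem 1 and (2) give $\|G-P\|_{\max}\le\epsilon/m$ with $\epsilon=C\tau^\nu$. We choose $\epsilon_0$ small, and then the constant in $n\ge Cn_j$ so large that $\epsilon\le\epsilon_0$. Since $Pu-q_k\in\mathcal M$, (2) implies

$$\sqrt m\|Gu-q_k\|_\infty\le\epsilon+K^2\|Pu-q_k\|_2\qquad\text{whenever }\|u\|_1\le\sqrt m .\tag{7}$$

**Step 1: every true support is listed.** Draw $i$ with probability $|q_{ik}|/\|q_k\|_1$. The random vector $\|q_k\|_1\operatorname{sign}(q_{ik})Pe_i$ has mean $q_k$ and norm at most $K^2$. The average of $L$ independent copies has mean squared error at most $K^4/L$. Hence some $w$ in Algorithm 1 has a multiple $u=\|q_k\|_1w/L$ with $\|u\|_1\le\sqrt m$ and $\|Pu-q_k\|_2\le K^2/\sqrt L$. The right side of (7) is then at most $\epsilon+b/4<b/2$. The $m_k$ largest entries of $Gw$ are thus exactly those in $\mathcal V_k$.

**Step 2: every true support is kept.** Let $T=\mathcal V_k$, and write $\hat q_k=v_T$. We have $\|G_{TT}-P_{TT}\|_2\le\epsilon$, so the leading eigenvalue of $G_{TT}$ is within $\epsilon$ of $1$. By (6) and the Davis–Kahan theorem, $\|\hat q_k-q_k\|_2\le C\epsilon$. By (7), $T$ passes both tests.

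The eigenvector equation and (7) also give $\sqrt m\|\hat q_k-q_k\|_\infty\le C\epsilon$, so $\hat q_k$ has support exactly $\mathcal V_k$. By (5), the matrix $(\hat q_1,\dots,\hat q_r)$ is within $C\epsilon$ of $Q$ in spectral norm.

**Step 3: other kept sets are redundant.** If $T$ is kept, then

$$\operatorname{dist}(v_T,\mathcal M)^2=1-v_T^\top Pv_T\le2\epsilon_0 .$$

The sets $\mathcal E_h$ increase with $h$, so $v_T$ is within $\delta=K\sqrt{2\epsilon_0}$ of $\mathcal E_{|T|}$. If it is within $\delta$ of a line $\mathbb Rq_k$, then $\|v_T\mp q_k\|_2\le2\delta$, and (7) with the second test forces $T=\mathcal V_k$. Otherwise it is within $\delta$ of $\operatorname{span}\{q_k:m_k<|T|\}$. Since $\sigma_{\min}(Q)\ge b$, it is then within $\delta+C\epsilon<b/2$ of $\operatorname{span}\{\hat q_k:m_k<|T|\}$.

**Step 4: the scan.** Suppose inductively that the sets accepted so far are exactly the true supports scanned so far. If the next set is a true support, it is accepted, because $\sigma_{\min}(\hat q_1,\dots,\hat q_r)\ge b-C\epsilon>b/2$. If it is not, Step 3 shows that it is rejected, because all smaller true supports have been accepted. The output is therefore $(\hat q_1,\dots,\hat q_r)$, and Step 2 gives the bounds. ∎

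### A.3 Proof of Theorem 3

By Lemma 2 we may treat the first half of the sample and the $N'$ blocks as independent. Condition on a first half for which the conclusion of Theorem 2 holds. Its error bound $\eta$ can be made smaller than any given constant by increasing $C$ in $n\ge C\ell$.

Let $Q^*$ have columns $q_k/(q_k^\top\hat q_k)$. Then $\|Q^*-\hat Q\|_2\le C\eta$, and $Q^*\in\mathcal B$ once $2\eta\le\eta_0$. By (R1),

$$\mathrm EM_j=mQ^*\Psi Q^{*\top},\qquad cI\preceq\Psi\preceq CI .$$

**Step 1: the matrix $V$.** The singular values of $\hat Q$ lie in $[b/2,\sqrt K]$. Hence $\|V\|_2\le2/b$ for every $J$, and

$$\|\hat Q^\top V-I\|_2\le\{1-b^2/(4K)\}^J .$$

For a large constant $J$ and small $\eta$, it follows that $\operatorname{sym}(\Psi Q^{*\top}V)\succeq cI$. Moreover $\|\hat Q\|_1\le\sqrt m$ and $\|\hat Q\|_\infty\le C/\sqrt m$. Thus $\|\hat Q^\top\hat Q\|_1\le C$ and $\|V\|_1\le C\sqrt m$.

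**Step 2: the mean increment.** Fix $B\in\mathcal B$. Put $E=B-Q^*$ and $Y=m^{-1}(I-P_B)M_jV$. Since $(I-P_B)B=0$,

$$\mathrm EY=-(I-P_B)E\,\Psi Q^{*\top}V .$$

Therefore $\|\mathrm EY\|_F\le C\|E\|_F$ and $\langle E,\mathrm EY\rangle\le-c\|(I-P_B)E\|_F^2$.

Column $k$ of $E$ is supported in $\mathcal V_k$ and orthogonal to $\hat q_k$. So (6) gives $\|(I-P)E\|_F\ge\|E\|_F/(2K)$. By (5), $\|B-Q\|_2\le C\eta_0$, and hence $\|P_B-P\|_2\le C\eta_0$. For a small constant $\eta_0$ we conclude that

$$\langle E,\mathrm EY\rangle\le-c_2\|E\|_F^2 ,$$

which defines $c_2$.

**Step 3: the variance.** The projection onto $\mathcal B$ depends only on the entries $Y_{ik}$ with $i\in\mathcal V_k$. Such an entry is $m^{-1}$ times the block average of $(\xi_{t+1}\zeta_t+\xi_t\zeta_{t+1})/2$, where

$$\xi_t=e_i^\top(I-P_B)x_t,\qquad\zeta_t=(Ve_k)^\top x_t .$$

The covariance matrix over time of each observed series has spectral norm at most $C$. By Minkowski's inequality, that of $\zeta_t$ has norm at most $C\|V\|_1^2\le Cm$. For centered jointly Gaussian vectors, Isserlis' formula gives

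$$\operatorname{Var}(\xi^\top\zeta)\le2\operatorname{tr}(\operatorname{Cov}\xi)\,\|\operatorname{Cov}\zeta\|_2 .$$

Hence $\operatorname{Var}Y_{ik}\le C\operatorname{Var}(\xi_t)/(mg)$.

The matrix $P_B$ acts only on the at most $mr$ coordinates in $\bigcup_k\mathcal V_k$, and a projection does not increase total variance. Summing $\operatorname{Var}(\xi_t)$ over these coordinates thus gives at most $Cmr$. Each coordinate lies in at most $K$ supports, so

$$\sum_k\sum_{i\in\mathcal V_k}\operatorname{Var}Y_{ik}\le Cr/g .$$

**Step 4: the recursion.** Let $R_j=\mathrm E\|B_j-Q^*\|_F^2$, so that $R_0\le Cr$. Projection onto $\mathcal B$ does not increase the distance to $Q^*$. For a large constant $j_0$,

$$R_j\le(1-2c_2\rho_j+C\rho_j^2)R_{j-1}+C\rho_j^2\frac rg\le\Big(1-\frac2{j+j_0}\Big)R_{j-1}+\frac{Cr}{g(j+j_0)^2}.$$

Thus $(j+j_0)^2R_j\le(j+j_0-1)^2R_{j-1}+Cr/g$. Summing over $j$,

$$R_{N'}\le Cr\Big(\frac1{N'^2}+\frac1{gN'}\Big)\le Cr\Big(\frac{\ell^2}{n^2}+\frac1n\Big).$$

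Normalizing a column at most doubles its error. Markov's inequality finishes the proof. ∎

### A.4 Proof of Theorem 4

Constants in this proof are absolute. In every model below, the columns of $A$ are indicators of disjoint sets of size $m$. Then (C3) holds.

To check (C4), it suffices to consider $|v|_0\le m$, since $\mathcal E_h=\mathcal M$ for $h>m$. Let $\mathcal V_k$ contain the most nonzeros of $v$. Every other support contains at most $m/2$ of them, so on it $P$ retains at most half of the squared norm of $v$. Hence $\operatorname{dist}(v,\mathcal M)^2\ge\frac12\operatorname{dist}(v,\mathbb Ra_k)^2$.

For any two loading matrices that we compare, some $i$ has $Pe_i=0$ under one and $\|Pe_i\|_2=m^{-1/2}$ under the other. Both assertions therefore follow once we show that the loading matrices cannot be told apart.

**Part 1: regime R1.** Take $r=\lfloor d/2\rfloor$ independent AR(1) factors with coefficient $1/2$ and variance $1$, and $\Sigma_e=I$. Start with supports covering the first $rm\le p/2$ series. For each $i>rm$, form a model by replacing series $1$ with series $i$ in its support. Even with the factors revealed, the Kullback–Leibler divergence between two such models is $n$. By Fano's inequality, the worst-case error probability is at least $1-(n+\log2)/\log(p/2)\ge1/3$.

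**Part 2: a construction for R2–R4.** Put $k=\lfloor d/2\rfloor-1$. Let $y_t$ and $y_t'$ be independent standard Gaussian white noises. Let $z_t\in\mathbb R^k$ be independent of them, with independent AR(1) coordinates as in Part 1. For $\beta\in\mathbb R^k$ define

$$w_t=y_{t-1}+y_{t+1},\qquad s_t=z_t+\beta w_t,\qquad f_t=(y_t,s_t^\top)^\top .$$

Then

$$\Phi=\begin{pmatrix}0&\beta^\top\\ \beta&I/2\end{pmatrix}.$$

If $1/2\le\|\beta\|_2\le2$, then $\sigma_{\min}(\Phi)\ge1/4$. Condition (C1) also holds, because the filter from $(y_t,z_t)$ to $f_t$ and its inverse have finite length and bounded norm.

The panel contains $m$ copies of each of the $2k+2$ series

$$y_t,\qquad y_t',\qquad s_t+\xi_t,\qquad\xi_t' .$$

Here $y_t'$, $\xi_t\in\mathbb R^k$ and $\xi_t'\in\mathbb R^k$ are noise, and the last two are specified below. Any remaining series are independent standard white noises.

A second model, with a different loading matrix, is obtained by exchanging the positions of $y_t$ and $y_t'$ in the panel. We put the same prior on the remaining parameters in both models. Let $\mathbb P$ be the resulting law of the data in the first model, and $\mathbb P_0$ the law when $\beta$ is replaced by $0$.

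The law $\mathbb P_0$ is invariant under the exchange. Suppose that $\mathrm{TV}(\mathbb P,\mathbb P_0)\le1/20$, and that the conditions hold with prior probability at least $19/20$. Then any test between the two loading matrices errs with probability at least $\frac12(1-\frac1{10})-\frac1{20}>\frac13$ for some admissible parameter. We verify these two properties by taking $c_0$ small and then $d_0$ large.

Write $w=(w_1,\dots,w_n)^\top$. Let $S\succeq I/3$ be the $n\times n$ covariance matrix of one AR(1) path.

**Part 3: regime R2.** Take $\xi_t=\xi_t'=0$ and $\beta\sim N(0,I/k)$. Then $\|\Sigma_e\|_2=m$, and $\|\beta\|_2\in[1/2,2]$ with probability tending to one as $d\to\infty$. Given $\{y_t\}$, the $k$ coordinate paths of $s_t$ are i.i.d. $N(0,S+ww^\top/k)$. Hence

$$\mathrm{KL}(\mathbb P,\mathbb P_0)\le\frac k4\,\mathrm E\Big(\frac{w^\top S^{-1}w}k\Big)^2\le\frac{Cn^2}k ,$$

and Pinsker's inequality applies.

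**Part 4: regime R4.** Take $\beta=k^{-1/2}\mathbf 1$, $\xi_t=\zeta_t\mathbf 1$ and $\xi_t'=0$, where $\zeta_t$ is a further standard white noise. Then $\beta$ only shifts $\zeta_t$ by $w_t/\sqrt k$. Hence $\mathrm{KL}(\mathbb P,\mathbb P_0)\le\mathrm E\|w\|_2^2/(2k)=n/k$.

**Part 5: regime R3.** Extra observations can be ignored, so we may assume $n=\lfloor c_0d^{2/3}\rfloor$. Take $\beta\sim N(0,I/k)$ and

$$\xi_t=F_1\zeta_t,\qquad\xi_t'=F_2\zeta_t+F_3\zeta_t' .$$

Here $\zeta_t,\zeta_t'$ are independent $N(0,I_{2n})$ white noises, and $F_1,F_2,F_3$ are independent $k\times2n$ matrices with i.i.d. $N(0,1/(2n))$ entries.

As $d\to\infty$ we have $\log k\ll n\ll k$. By Results 1 and 2, with probability tending to one, $\|\beta\|_2\in[1/2,2]$, all rows of the $F_j$ have norm at most $2$, and

$$\|F_1\|_2\le2\sqrt{k/(2n)},\qquad\sigma_{\min}(F_2,F_3)\ge\tfrac12\sqrt{k/(2n)} .$$

On this event (C2) holds. To check (R3), let $u=(u_0,u_1^\top)^\top\in\mathbb R^{k+1}$. There is a vector $u_2$ with

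$$F_2^\top u_2=-F_1^\top u_1,\qquad F_3^\top u_2=0,\qquad\|u_2\|_2\le4\|u_1\|_2 .$$

Spread the weights $(u_0,0,u_1,u_2)$ evenly over the copies to obtain $v\in\mathbb R^p$. Then $A^\top v=u$, $\Sigma_ev=0$ and $m\|v\|_2^2\le17\|u\|_2^2$. By the Cauchy–Schwarz inequality,

$$\|u\|_2^4=(v^\top Au)^2\le17\|u\|_2^2\;u^\top A^\top(\Sigma_e+mI)^{-1}Au ,$$

which gives (R3).

Now let $U=(\zeta_s^\top\zeta_t)_{s,t\le n}$, and define $U'$ from $\zeta'$ in the same way. These are independent Wishart matrices with $2n$ degrees of freedom. Condition on $y,\zeta,\zeta'$ and average over the prior. The coordinate paths of $s_t+\xi_t$ and of $\xi_t'$ are then independent, with respective laws

$$N\Big(0,\ S+\frac U{2n}+\frac{ww^\top}k\Big)\qquad\text{and}\qquad N\Big(0,\ \frac{U+U'}{2n}\Big).$$

Thus $\mathbb P$ arises from $\mathbb P_0$ on replacing $(U,U')$ by $(U+E,U'-E)$, where $E=2n\,ww^\top/k$.

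Given $w$, rotate so that $E$ is a multiple of $e_1e_1^\top$. By Result 3, each replacement translates a $\chi^2_{n+1}$ variable by $\pm\|E\|_2$ and leaves the remaining, independent, variables unchanged. The $\chi^2_{n+1}$ density is unimodal and bounded by $C/\sqrt n$. Therefore

$$\mathrm{TV}(\mathbb P,\mathbb P_0)\le\frac{C\,\mathrm E\|E\|_2}{\sqrt n}\le\frac{Cn^{3/2}}k ,$$

which is at most $1/20$ for small $c_0$. ∎

### A.5 Proof of Theorem 5

By Lemma 1 and (C1), $\hat\Sigma$ is a $\tau$-proxy with $D=\Sigma_e$. So Sections A.1 and A.2 apply. Next,

$$\hat z_i^\top x_t-(Af_t)_i=-(e_i-\hat z_i)^\top Af_t+\hat z_i^\top\varepsilon_t .$$

Both weight vectors have $L_1$ norm at most $2\tau^{-1/4}$. Apply Lemma 1 to $Af_t$ and to $\varepsilon_t$. Uniformly in $i$, the mean square over $t$ is at most

$$C\|A^\top(e_i-\hat z_i)\|_2^2+C\omega m\|\hat z_i\|_2^2+C\sqrt\tau .$$

This is at most $C\lambda^2=C\tau^{4\nu}$, by (4) and the bound $m\|\hat z_i\|_2^2\le C$. ∎

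## B Proof of Lemmas and Propositions

### B.1 Lemma 1

**Lemma 1.** *Under (C1)–(C3), if $n\ge C\ell$, then with probability at least $1-C/(np)$,*

$$\|\hat\Sigma-\Sigma\|_{\max}+\|\hat\Gamma-\Gamma\|_{\max}\le C\sqrt{\ell/n}.$$

*The same holds with $Af_t$ or $\varepsilon_t$ in place of $x_t$.*

*Proof.* The rows of $A$ have bounded norm and $\sum_h\|\Sigma_f(h)\|_2\le C$. So the paths of any two series form a Gaussian vector whose covariance has norm at most $C$. Each sample moment is thus a quadratic form in standard Gaussian variables, with spectral norm at most $C/n$ and Frobenius norm at most $C/\sqrt n$. Apply Result 1 with $y=3\ell$ and a union bound. ∎

### B.2 Lemma 2

**Lemma 2.** *Under (C1) and (C2), consider time intervals in $\{1,\dots,n\}$ separated by gaps of length at least $g$. The joint law of the data on these intervals is within total variation distance $1/(np)$ of the product of its marginals.*

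*Proof.* It suffices to treat the factors. Let $\Omega$ be their joint covariance and $\Omega_0\succeq I/K$ its block-diagonal part. By (C1), the matrix $X=\Omega_0^{-1/2}(\Omega-\Omega_0)\Omega_0^{-1/2}$ satisfies

$$\|X\|_F\le C\sqrt{np}\,e^{-g/K}\le1/(np).$$

The Kullback–Leibler divergence is $\frac12\{\operatorname{tr}X-\log\det(I+X)\}\le\|X\|_F^2$. Apply Pinsker's inequality. ∎

### B.3 Lemma 3

**Lemma 3.** *There is a constant $C_*$ such that, under (C1)–(C3) and (R$j$) with $n\ge Cn_j$, the matrix $\hat M$ satisfies (3) with $D=0$ and $\tau=C_*(n_j/n)^{1/2}$, with probability at least $1-C/(np)$.*

*Proof.* We use two facts: $|u^\top Eu|\le\|E\|_{\max}\|u\|_1^2$, and $\|[X]_+-M\|_{\max}\le2\|X-M\|_{\max}$ whenever $M\succeq0$. Let $\gamma_i^\top$ be row $i$ of $\Gamma$. By (2), $\|\gamma_i\|_2\le C\sqrt m$.

**Regime R1.** We have $cAA^\top\preceq\operatorname{sym}\Gamma\preceq CAA^\top$, so Lemma 1 gives the claim.

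**Regime R4.** We have $cAA^\top\preceq\Gamma\Gamma^\top/m\preceq CAA^\top$. By Lemma 1, each row of $\hat\Gamma-\Gamma$ has norm at most $C\sqrt{p\ell/n}$. Hence

$$\|\hat M-\Gamma\Gamma^\top/m\|_{\max}\le C\big(\sqrt{d\ell/n}+d\ell/n\big).$$

**Regimes R2 and R3.** By Lemma 2 we may treat the $3N$ pairs as independent. Note that $N\ge cn/\ell$, which exceeds a large multiple of $\ell$.

*Step 1: weighting preserves the signal.* Put $W_0=(\Sigma+mI)^{-1}$. Since $\Sigma+mI\preceq C(\Sigma_e+mI)$, both regimes give $A^\top W_0A\succeq cI$. Hence $\Gamma W_0\Gamma^\top\succeq cAA^\top$. From $(W-W_0)W^{-1}(W-W_0)\succeq0$ we obtain $W\succeq W_0-W_0(\tilde\Sigma-\Sigma)W_0$. Together with $W\preceq I/m$, this gives

$$cAA^\top-E\preceq\Gamma W\Gamma^\top\preceq CAA^\top,\qquad E=\Gamma W_0(\tilde\Sigma-\Sigma)W_0\Gamma^\top .\tag{8}$$

The matrix $E$ is the error of a sample covariance of the vectors $\Gamma W_0x_t$. Their coordinates have variances at most $\gamma_i^\top W_0\gamma_i\le C$. By Result 1, $\|E\|_{\max}\le C\sqrt{\ell/N}$ with the required probability.

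*Step 2: weighting damps strong noise directions.* Put $R=\Sigma^{1/2}W\Sigma^{1/2}$. Then $\operatorname{tr}R\le\operatorname{tr}\Sigma/m\le Cd$. We claim that $\|R\|_2\le C\kappa$, where $\kappa=1$ in R2 and $\kappa=1+d/N$ in R3. In R2 this follows from $\|\Sigma\|_2\le Cm$.

For R3, write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ carries the $\min(p,\lfloor N/4\rfloor)$ largest eigenvalues. Then $\|\Sigma_2\|_2\le4\operatorname{tr}\Sigma/N\le Cp/N$. Write $\tilde\Sigma=N^{-1}\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$ with $Z$ standard Gaussian. By Result 2, with probability at least $1-2e^{-N/32}$, for all $u$,

$$\|Z\Sigma_1^{1/2}u\|_2\ge\tfrac14\sqrt N\|\Sigma_1^{1/2}u\|_2,\qquad\|Z\Sigma_2^{1/2}u\|_2\le C\sqrt p\,\|u\|_2 .$$

The triangle inequality gives $\Sigma_1\preceq C\{\tilde\Sigma+(p/N)I\}$. The same bound holds for $\Sigma_2$. Hence $\Sigma\preceq C(1+d/N)W^{-1}$, as claimed.

*Step 3: entrywise error.* Condition on $W$. Let $\sigma_i^2\le C$ be the variance of series $i$. Regressing $x_t$ on $x_{t+1,i}$ shows that row $i$ of $\tilde\Gamma$ has the law of

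$$\chi\gamma_i+\sigma_i\sqrt{\chi/N}\,v .$$

Here $N\chi\sim\chi_N^2$, and $v$ is an independent centered Gaussian vector with covariance at most $\Sigma$. Row $k$ of $\tilde\Gamma'$ has an independent representation of the same kind, with $\chi'$ and $v'$.

We have $|\gamma_i^\top W\gamma_k|\le C$. The Gaussian variables $v^\top W\gamma_k$ and $\gamma_i^\top Wv'$ have variances at most $C\kappa$. The bilinear form $v^\top Wv'$ has variance at most $\operatorname{tr}R^2\le C\kappa d$. Result 1, Gaussian tail bounds and a union bound over $(i,k)$ give

$$\|\tilde\Gamma W\tilde\Gamma'^\top-\Gamma W\Gamma^\top\|_{\max}\le C\Big(\sqrt{\frac{\kappa\ell}N}+\frac{\ell\sqrt{\kappa d}}N\Big).$$

In R2 the right side is at most $C(\ell/\sqrt n+d^{1/2}\ell^2/n)$. In R3 there is one further term, $Cd\ell^{5/2}/n^{3/2}\le C(n_3/n)^{3/2}$. In both cases the bound is at most $C(n_j/n)^{1/2}$. Since $\Gamma W\Gamma^\top\succeq0$, combining this with (8) proves (3). ∎

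### B.4 Proof of Proposition 1

Suppose $\alpha(A)>0$, so that each $v\in\mathcal M$ lies in $\mathcal E_{|v|_0}$. Any basis $v_1,\dots,v_r$ can be ordered so that $v_k$ has a nonzero coefficient on $a_k$, by expanding the determinant of the change of basis. Then either $v_k\in\mathbb Ra_k$ or $|v_k|_0>m_k$. So $A$ is the unique sparsest basis.

Conversely, suppose $v\in\mathcal M\setminus\mathcal E_{|v|_0}$. Then $v$ has a nonzero coefficient on some $a_k$ with $m_k\ge|v|_0$. Replacing $a_k$ by $v$ gives a different basis with no more nonzeros. Uniqueness therefore implies $\mathcal M\cap\mathbb R^T\subset\mathcal E_{|T|}$ for every coordinate set $T$. On $\mathbb R^T$, the seminorms $\operatorname{dist}(\cdot,\mathcal M)$ and $\operatorname{dist}(\cdot,\mathcal M\cap\mathbb R^T)$ have the same null space, so they are equivalent. There are finitely many sets $T$, and hence $\alpha(A)>0$. ∎

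### B.5 Proof of Proposition 2

Put $\eta=1/(4K^2)$, $\theta=\eta/(12K)$, $t=\theta/K^2$ and $\Lambda=2t^{-2}+2K^2$. For a set $J$ of columns, let $\mathcal V_J=\bigcup_{j\in J}\mathcal V_j$.

**Step 1: few cancellations.** We show that the following holds with probability at least $1-e^{-cm}$. For all nonempty $J\subset J'$ with $|J'|\le\Lambda|J|$, and all $w$ supported in $J'$ with $\min_{j\in J}|w_j|\ge1$,

$$\#\{i\in\mathcal V_J:|(Aw)_i|\le2\theta\}\le\eta m|J| .\tag{9}$$

Fix $J$ and $J'$. There are at most $m|J|$ rows in $\mathcal V_J$. For fixed $w$, each is counted with probability at most $4K\theta=\eta/3$, by the density bound. Slabs in $\mathbb R^{J'}$ have VC dimension $O(|J'|)$. By Result 4, the largest deviation of the count from its mean, over all $w$, has expectation at most $C|J|\sqrt{\Lambda m}\le\eta m|J|/3$.

By McDiarmid's inequality, (9) fails for this pair with probability at most $\exp(-2\eta^2m|J|/9)$. There are at most $(r+1)^{(\Lambda+1)s}$ pairs with $|J|=s$. Since $m\ge C\log r$, a union bound proves the claim.

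**Step 2: columns nearly covered by a set.** Let $|T|\le m$ and

$$H=\{j:|\mathcal V_j\setminus T|<m/(2K)\}.$$

Each $j\in H$ has $|\mathcal V_j\cap T|>m/(2K)$, so $|H|\le2K^2$. Suppose some $k\in H$ has $m_k\ge|T|$. Then $|T\setminus\mathcal V_k|\le|\mathcal V_k\setminus T|<m/(2K)$, and the assumption on $|\mathcal V_j\setminus\mathcal V_k|$ forces $H=\{k\}$. In every case, therefore,

$$\operatorname{span}\{a_j:j\in H\}\subset\mathcal E_{|T|}.\tag{10}$$

**Step 3: a lower bound outside $T$.** Fix $w\in\mathbb R^r$. For $u>0$ let $J(u)=\{j\notin H:|w_j|\ge u\}$ and $s(u)=|J(u)|$. Then $\int_0^\infty2u\,s(u)\,du=\|w_{H^c}\|_2^2$. Call $u$ *good* if $s(tu)\le2t^{-2}s(u)$. The remaining values of $u$ contribute at most

$$\frac{t^2}2\int_0^\infty2u\,s(tu)\,du=\frac12\|w_{H^c}\|_2^2$$

to the integral.

For a good $u$ with $s(u)\ge1$, apply (9) with $J=J(u)$ and $J'=J(tu)\cup H$ to the restriction of $w/u$ to $J'$. Coordinates outside $J'$ change each entry of $Aw$ by at most $K^2tu=\theta u$. Also $|\mathcal V_J\setminus T|\ge m\,s(u)/(2K^2)=2\eta m\,s(u)$. Thus at least $\eta m\,s(u)$ rows outside $T$ have $|(Aw)_i|>\theta u$. Integrating over good $u$,

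$$\|(Aw)_{T^c}\|_2^2\ge\tfrac12\eta\theta^2m\|w_{H^c}\|_2^2 .\tag{11}$$

**Step 4: the conditions.** For $T=\emptyset$ we have $H=\emptyset$, and (11) gives $A^\top A\succeq cmI$. Now let $v$ have support $T$ with $|T|\le m$, and write $Pv=Aw$. Then $\|(Aw)_{T^c}\|_2\le\operatorname{dist}(v,\mathcal M)$. By (10) and (11),

$$\operatorname{dist}(v,\mathcal E_{|T|})\le\operatorname{dist}(v,\mathcal M)+\|A\|_2\|w_{H^c}\|_2\le C\operatorname{dist}(v,\mathcal M).$$

For $|v|_0>m$ we have $\mathcal E_{|v|_0}=\mathcal M$. Hence $\alpha(A)\ge c$. ∎

## C Existing Results

Constants in this section are absolute.

**Result 1** (Hanson–Wright; Rudelson and Vershynin, 2013). For a standard Gaussian vector $z$ and a fixed matrix $B$, with probability at least $1-2e^{-y}$,

$$|z^\top Bz-\operatorname{tr}B|\le C(\|B\|_F\sqrt y+\|B\|_2\,y).$$

**Result 2** (Gordon and Chevet inequalities with Gaussian concentration; see Davidson and Szarek, 2001). Let $Z$ be an $N\times k$ standard Gaussian matrix and $B$ a fixed matrix. Each of the following holds with probability at least $1-e^{-y^2/2}$, the first for $k\le N$:

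$$\sigma_{\min}(Z)\ge\sqrt N-\sqrt k-y,\qquad\|ZB\|_2\le\|B\|_F+(\sqrt N+y)\|B\|_2 .$$

**Result 3** (Muirhead, 1982, Theorem 3.2.10). Let $U$ be an $n\times n$ Wishart matrix with identity scale and $s\ge n$ degrees of freedom. Then $U_{11}-U_{1,-1}U_{-1,-1}^{-1}U_{-1,1}$ is $\chi^2_{s-n+1}$ and is independent of $(U_{1,-1},U_{-1,-1})$.

**Result 4** (Vershynin, 2018, Section 8.3). For independent $X_1,\dots,X_N$ and a class of sets of VC dimension $v\ge1$,

$$\mathrm E\sup_S\Big|\sum_i\{1(X_i\in S)-\Pr(X_i\in S)\}\Big|\le C\sqrt{Nv}.$$

The proof by symmetrization and chaining does not require identical distributions.

## References

Anandkumar, A., Hsu, D., Javanmard, A. and Kakade, S. M. (2013). Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.

Arora, S., Ge, R. and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.

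Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Barak, B., Kelner, J. A. and Steurer, D. (2015). Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36.

Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. *Annals of Statistics* 48.

Bing, X., Bunea, F. and Wegkamp, M. (2023). Detecting approximate replicate components of a high-dimensional random vector with latent structure. *Bernoulli* 29.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026). Beyond vintage rotation: bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

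Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI* 35.

Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. *Journal of the American Statistical Association* 117.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98.

Li, H., Li, Q. and Shi, Y. (2017). Determining the number of factors when the number of factors can increase with sample size. *Journal of Econometrics* 197.

Liu, X. and Wang, X. (2025). Regularized estimation of the loading matrix in factor models for high-dimensional time series. arXiv:2506.11232.

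Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Spielman, D. A., Wang, H. and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. *COLT*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

You, C., Li, C.-G., Robinson, D. P. and Vidal, R. (2016). Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*.
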